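# Planar Conjugate Gradient Algorithm for Indefinite Systems: Convergence in Inexact Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exact arithmetic, planar conjugate gradient (CG) methods solve a symmetric nonsingular system of order $n$ in at most $n$ steps. We extend this convergence theorem to inexact arithmetic, for a Lanczos-normalized form of Fasano's Algorithm FLR with a parameter-free switching test. Let $\kappa$ be the condition number, $\tau\in(0,1)$ the tolerance on the recursively updated residual, $\varepsilon$ the normwise relative accuracy of the operations, and $N=\kappa\log(4\kappa/\tau)$. Suppose $\varepsilon N^{3/2}\le c\theta^2$, where $0<\theta\le1$ and $c$ is an absolute constant. Then the algorithm does not break down, stops within $(1+\theta)N+3$ matrix-vector products, and has relative error $O(\kappa\tau+\varepsilon N^{3/2})$. No reorthogonalization is used. For this algorithm and this error model, the exponent $3/2$ is optimal both in the hypothesis and in the error bound.

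**Key Words.** Planar conjugate gradient, indefinite matrices, Lanczos process, rounding errors, rate of convergence.

## 1. Introduction

We consider the linear system

$$Ax=b, \tag{1}$$

where $A\in\mathbb R^{n\times n}$ is *symmetric*, *nonsingular* and possibly *indefinite*, and $b\ne0$. Newton equations of nonconvex problems have this form, and their matrix-vector products are often available only approximately.

The CG method (Ref. 1) may meet a zero pivot when applied to (1). Planar methods (Refs. 2–4) then search a plane instead of a line. The main theorem of Fasano (Ref. 4, Theorem 2.3) states that his planar Algorithm FLR solves (1) in at most $n$ steps. It gives no rate, and its proof needs exact conjugacy. The experiments of Ref. 4 take up to about 2500 iterations for $n=500$, so they fall outside the theorem.

Rates are known in exact arithmetic. The Galerkin points, which planar methods compute, have been compared with the minimal residual points by Chen and Meurant (Ref. 5) and, at every other step, by Knizhnerman (Ref. 6).

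In finite precision, the theory rests on Paige's analysis of the Lanczos process (Refs. 7, 8). Greenbaum (Ref. 9) showed that the computed tridiagonal matrix is exact for a larger matrix, whose eigenvalues are close to those of $A$. Greenbaum, Druskin and Knizhnerman (Ref. 10) explained why the Lanczos method solves indefinite systems in computer arithmetic. Recently Chen (Ref. 11) reduced the eigenvalue displacement in Greenbaum's theorem to $\varepsilon\|A\|$ times a polynomial in the number $k$ of steps. Errors in assembling the solution from the Lanczos vectors are studied in Ref. 12, and recent results on positive definite CG are in Ref. 13.

The displacement bounds of Refs. 9 and 11 grow at least linearly with $k$. An indefinite system may need $k\approx\kappa$ steps, and the displacement must stay below $\|A\|/\kappa$. Hence even a bound of order $k\varepsilon\|A\|$ would prove convergence only when $\varepsilon\kappa^2$ is small. One would also still have to control the pivots and the updates of the planar method.

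Here we prove that, up to a logarithmic factor, it suffices that $\varepsilon\kappa^{3/2}$ be small (Theorem 2.3). All operations of the algorithm may be inexact. We obtain the Chebyshev rate for a condition number $(1+\theta)\kappa$. For $\theta=0$ this is the best worst-case rate of any Krylov method, even in exact arithmetic (Ref. 14). We also show that product errors of relative size $2\kappa^{-3/2}$ can prevent convergence.

The inexact results concern the recurrences of Table 1 below. In exact arithmetic these generate the points of FLR with suitable thresholds. We make no claim about rounding errors in the original formulas of FLR.

We write $\|\cdot\|$ for the Euclidean norm, $x^*=A^{-1}b$, and $\mathcal K_k=\operatorname{span}\{b,\dots,A^{k-1}b\}$. The extreme moduli of the eigenvalues of $A$ are $\lambda_m\le\lambda_M$, and $\kappa=\lambda_M/\lambda_m$. The coordinate vectors are $e_j$. The product $x^Ty$ involves no conjugation, even for complex vectors. The letters $c$ (small) and $C$ (large) denote positive absolute constants, which may change from line to line. Constants in $O(\cdot)$ are also absolute.

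Section 2 presents the algorithm, Section 2.1 proves its convergence, and Section 2.2 shows that the exponent $3/2$ is sharp. Section 3 contains the conclusions.

## 2. Normalized Planar Algorithm

Algorithm FLR takes a planar step when $|p_k^TAp_k|<\epsilon_k\|p_k\|^2$. The thresholds $\epsilon_k$ cannot be arbitrary. For example, let

$$A=\begin{pmatrix}t^2&t&0\\ t&1&1\\ 0&1&0\end{pmatrix},\qquad b=e_1,\qquad x_1=0,\qquad 0<t^2<\epsilon_1 .$$

Then the first step is planar and its $2\times2$ pivot is singular. The restriction on $\epsilon_k$ proposed in Ref. 4 involves $\lambda_m$ and $\lambda_M$. Algorithm NPCG in Table 1 needs no such information, since it takes whichever of the two steps predicts the smaller residual.

**Table 1: Algorithm NPCG for the system (1), with tolerance $\tau$.**

- **Procedure L($j$)**, executed at most once for each $j$. Compute $w=Av_j-\beta_{j-1}v_{j-1}$, $\alpha_j=v_j^Tw$, $w'=w-\alpha_jv_j$, $\beta_j=\|w'\|$. If $\beta_j\neq0$, set $v_{j+1}=w'/\beta_j$.
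- **Start.** Set $k=1$, $x_1=v_0=0$, $\beta_0=\gamma_1=0$, $\zeta_1=\|b\|$, $p_1=v_1=b/\zeta_1$.
- **Step $k$.** Call L($k$) and set $d_k=\alpha_k+\gamma_k$. If $\beta_k=0$, go to Step $k_A$. Otherwise call L($k+1$) and set $\Delta_k=d_k\alpha_{k+1}-\beta_k^2$. Go to Step $k_A$ if $|\Delta_k|\le\beta_{k+1}|d_k|$, and to Step $k_B$ if not.
- **Step $k_A$.** Set
$$x_{k+1}=x_k+(\zeta_k/d_k)p_k,\qquad \xi_k=-\beta_k/d_k,\qquad \zeta_{k+1}=\xi_k\zeta_k .$$
If $|\zeta_{k+1}|\le\tau\zeta_1$, return $x_{k+1}$. Otherwise set $p_{k+1}=v_{k+1}+\xi_kp_k$, $\gamma_{k+1}=\beta_k\xi_k$, and go to Step $k+1$.
- **Step $k_B$.** Set
$$x_{k+2}=x_k+\frac{\zeta_k\alpha_{k+1}}{\Delta_k}p_k-\frac{\zeta_k\beta_k}{\Delta_k}v_{k+1},\qquad \xi_k=\frac{\beta_k\beta_{k+1}}{\Delta_k},\qquad \zeta_{k+2}=\xi_k\zeta_k .$$
If $|\zeta_{k+2}|\le\tau\zeta_1$, return $x_{k+2}$. Otherwise set $\omega_k=-\beta_{k+1}d_k/\Delta_k$, $p_{k+2}=v_{k+2}+\omega_kv_{k+1}+\xi_kp_k$, $\gamma_{k+2}=\beta_{k+1}\omega_k$, and go to Step $k+2$.

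The ingredients of Table 1 are classical. The Lanczos process was combined with $2\times2$ pivots by Chandra (Ref. 15), following Bunch (Ref. 16). Choosing the step by comparing residuals is an idea of Bank and Chan (Ref. 17). The link between planar CG and the Lanczos process is developed in Ref. 18. Our contribution is the analysis.

We say that the arithmetic has *accuracy* $\varepsilon$ if the following conditions hold.

- Scalar operations and norms have relative error at most $\varepsilon$.
- The errors in $Av$ and $v^Tw$ have norms at most $\varepsilon\|A\|\|v\|$ and $\varepsilon\|v\|\|w\|$, respectively.
- The error in a combination $\sum c_lw_l$ of at most three vectors has norm at most $\varepsilon\sum|c_l|\|w_l\|$.

The errors are otherwise arbitrary. This is essentially the model of Ref. 11. It covers inexact products. It also covers floating-point arithmetic without overflow or underflow, with $\varepsilon$ at most $O(n^{3/2})$ times the unit roundoff.

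### 2.1. Convergence Results

By scaling, we assume in the lemmas and proofs of this section, and in Theorems 2.1 and 2.2, that $\lambda_M=\|b\|=1$. We put $\ell=1/\kappa$.

A *$\nu$-recurrence of length $m$* consists of real unit vectors $v_1,\dots,v_{m+1}$, with $v_0=0$, and real coefficients $\alpha_j$, $\beta_1,\dots,\beta_{m-1}>0$, $\beta_m\ge0$, such that for $1\le j\le m$

$$Av_j=\beta_{j-1}v_{j-1}+\alpha_jv_j+\beta_jv_{j+1}+f_j,\qquad \|f_j\|\le\nu,\qquad|\beta_jv_j^Tv_{j+1}|\le\nu. \tag{2}$$

Let $T_m$ be the symmetric tridiagonal matrix with diagonal $\alpha_1,\dots,\alpha_m$ and off-diagonal $\beta_1,\dots,\beta_{m-1}$. Let $\underline T_m$ be $T_m$ with the row $\beta_me_m^T$ appended.

The first lemma is due to Paige (Ref. 7). We include a proof for our model.

**Lemma 2.1.** Suppose L(1), …, L($m$) have been executed and $m\varepsilon\le c$. Rescale the computed $v_j$ to unit length, and take any unit $v_{m+1}$ if $\beta_m=0$. Then (2) holds with $\nu=C\varepsilon$, and $\beta_{j-1}^2+\alpha_j^2+\beta_j^2\le1+Cj\varepsilon$.

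**Proof.** By induction $\beta_{j-1}\le2$, so all quantities in L($j$) are $O(1)$, and rescaling changes the vectors by $O(\varepsilon)$. With $w=Av_j-\beta_{j-1}v_{j-1}$ we have

$$\alpha_j=v_j^Tw+O(\varepsilon),\qquad \beta_jv_{j+1}=w-\alpha_jv_j+O(\varepsilon).$$

This gives (2) and $\alpha_j^2+\beta_j^2=\|w\|^2+O(\varepsilon)$. Put $\pi_j=\beta_j(v_{j+1}^TAv_j-\beta_j)$, so that $\pi_0=0$. Multiplying (2) by $\beta_jv_{j+1}-\beta_{j-1}v_{j-1}$ gives $\pi_j=\pi_{j-1}+O(\varepsilon)$. The claim follows from $\|w\|^2=\|Av_j\|^2-\beta_{j-1}^2-2\pi_{j-1}$. □

The vectors $v_j$ may even be linearly dependent. We shall show that certain combinations of them nevertheless have nearly the norms they would have for an orthonormal family.

Until the end of the proof of Theorem 2.2 we put $\beta_0=1$, which does not affect (2). In Lemmas 2.2–2.5 we assume $\beta_m>0$. These four lemmas do not use the scaling of $A$.

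For $z\in\mathbb C$, a *$z$-solution* is a sequence $u_0,\dots,u_{m+1}$ with

$$\beta_{j-1}u_{j-1}+\alpha_ju_j+\beta_ju_{j+1}=zu_j,\qquad 1\le j\le m .$$

When $R(z)=(A-zI)^{-1}$ exists, we associate with $u$ the quantities

$$Y_j=\beta_j(u_jv_{j+1}-u_{j+1}v_j),\qquad Z_j=R(z)Y_j,$$
$$\eta_j=Y_j^TZ_j+\beta_ju_ju_{j+1},\qquad Q_j=v_j^TZ_{j-1}.$$

Primes denote the same quantities for a $z'$-solution $u'$, where $z'\ne z$. For such a pair put

$$H_j=\frac{\beta_j(u_{j+1}u'_j-u_ju'_{j+1})}{z-z'},\qquad G_j=Z_j^TZ'_j-H_j,\qquad D_j=\frac{u_j'^2\eta_{j-1}-u_j^2\eta'_{j-1}}{z-z'} .$$

The scalar recurrences give the Christoffel–Darboux identity $H_j=H_{j-1}+u_ju_j'$.

**Lemma 2.2.** Let $z,z'$ have distance at least $\delta>0$ from the spectrum of $A$, and let $\nu\le\delta$. Then, for $1\le j\le m$,

$$Z_j=Z_{j-1}+u_j\big(v_j-R(z)f_j\big), \tag{3}$$
$$|\eta_j-\eta_{j-1}|\le C\nu|u_j|\big(|u_j|+\|Z_{j-1}\|\big), \tag{4}$$
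$$u_jY'_{j-1}-u'_jY_{j-1}=(z-z')H_{j-1}v_j, \tag{5}$$
$$H_{j-1}(u'_jQ_j+u_jQ'_j)=u_ju'_jG_{j-1}-D_j. \tag{6}$$

If $H_jH_{j-1}\ne0$, then also

$$\frac{G_j}{H_j}-\frac{G_{j-1}}{H_{j-1}}=\frac{\chi_j}{H_j}-\frac{D_j}{H_jH_{j-1}}, \tag{7}$$

where $|\chi_j|\le C(\nu/\delta)\big(|u_j|\|Z'_{j-1}\|+|u'_j|\|Z_{j-1}\|+|u_ju'_j|\big)$.

**Proof.** The scalar and vector recurrences give $Y_j-Y_{j-1}=u_j((A-zI)v_j-f_j)$, which is (3). Since $R(z)^T=R(z)$,

$$Y_j^TZ_j-Y_{j-1}^TZ_{j-1}=u_j(v_j-R(z)f_j)^T(Y_j+Y_{j-1}).$$

Using $\|v_j\|=1$ we obtain

$$\eta_j-\eta_{j-1}=u_j^2(\beta_jv_j^Tv_{j+1}-\beta_{j-1}v_{j-1}^Tv_j)-u_jf_j^T(Z_j+Z_{j-1}),$$

and (4) follows. Identity (5) is immediate from the definitions.

For (6), omit the index $j-1$ on $Y,Z,H$. The resolvent identity gives $(z-z')Z^TZ'=Y'^TZ-Y^TZ'$. Multiplying by $u_ju_j'$ and using (5) twice,

$$(z-z')u_ju'_jZ^TZ'=u_j'^2Y^TZ-u_j^2Y'^TZ'+(z-z')H(u'_jQ_j+u_jQ'_j).$$

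By the definition of $\eta$, the first two terms on the right add up to $(z-z')(D_j+u_ju'_jH)$. This proves (6).

Finally, (3) gives $G_j=G_{j-1}+u'_jQ_j+u_jQ'_j+\chi_j$, with $\chi_j$ bounded as stated. Multiplying by $H_{j-1}$ and using (6) yields (7). □

**Lemma 2.3.** Let $\operatorname{Im}z=\delta>0$ and $\mu=\nu\sqrt m/\delta$. For a $z$-solution $u$ put $K_j=\beta_j\operatorname{Im}(u_{j+1}\bar u_j)/\delta$, so that $K_j=K_{j-1}+|u_j|^2$. Suppose that, for some $0\le h\le m$,

$$K_h>0,\qquad\|Z_h\|^2\le2K_h,\qquad|\eta_h|\le5\delta K_h .$$

Suppose also that $\mu S\le c$, where $S=1+\sum_{j=h+1}^m|u_j|^2/K_j$. Then, for $h\le j\le m$,

$$|\eta_j-\eta_h|\le C\mu\delta K_j,\qquad\left|\frac{\|Z_j\|^2}{K_j}-\frac{\|Z_h\|^2}{K_h}\right|\le\frac{|\eta_h|}{\delta K_h}+C\mu S .$$

**Proof.** Assume inductively that $\|Z_l\|^2\le9K_l$ for $h\le l<j$. Summing (4) and using $\sum_{h<l\le j}|u_l|\le\sqrt{mK_j}$ gives the first estimate up to index $j$.

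Now apply (7) with $z'=\bar z$ and $u'=\bar u$, so that $H_l=K_l$. The increment of $\|Z_l\|^2/K_l$ has modulus at most

$$C\frac\nu\delta\frac{|u_l|}{\sqrt{K_l}}+C\mu\frac{|u_l|^2}{K_l}+\frac{|\eta_h|}\delta\Big(\frac1{K_{l-1}}-\frac1{K_l}\Big).$$

Summation and the Cauchy–Schwarz inequality give the second estimate. Hence $\|Z_j\|^2/K_j\le7+C\mu S\le9$, which closes the induction. □

The last two proofs use neither $v_0=0$ nor $\|v_{m+1}\|=1$. They therefore also apply to the recurrence read backwards.

Let $u(z)$ be the $z$-solution with $u_0=0$ and $u_1=1$. The polynomial $u_{j+1}(z)=\det(zI-T_j)/(\beta_1\cdots\beta_j)$ has only real zeros. Define

$$U_j(z)^2=\sum_{l=1}^j|u_l(z)|^2,\qquad a_j(z)=\frac{|u_j(z)|}{U_j(z)},\qquad S_j(z)=\sum_{l=1}^ja_l(z)^2 .$$

Since $a_l^2=1-U_{l-1}^2/U_l^2$, we have

$$1\le S_j(z)\le\min\{j,\ 1+2\log U_j(z)\}. \tag{8}$$

For the pair $u(z),u(z')$ we have $H_j=\sum_{l\le j}u_l(z)u_l(z')$.

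**Lemma 2.4.** Let $0<\gamma\le1$. If $|H_j|\ge\gamma U_j(z)U_j(z')$ for $1\le j<m$, then $S_m(z')\le9S_m(z)/\gamma^2$.

**Proof.** Put $c_j=|H_j|/(U_jU'_j)$. Then $c_1=a_1=a_1'=1$, and for $2\le j\le m$

$$c_j\le c_{j-1}(1-a_j'^2)^{1/2}+a_ja'_j\le c_{j-1}-\gamma a_j'^2/2+a_ja'_j .$$

Summation gives $\gamma(S'_m-1)/2\le\sqrt{S_mS'_m}$. Hence $\gamma S'_m\le3\sqrt{S_mS'_m}$. □

The next lemma is the central estimate. It controls a real shift by comparing it with a complex one.

**Lemma 2.5.** Let $\sigma\in\mathbb R$ have distance at least $\delta>0$ from the spectrum of $A$. Put $z'=\sigma+\mathrm i\delta$ and $\mu=\nu\sqrt m/\delta$. Then $S_m(\sigma)\le S_m(z')$. If moreover $\mu S_m(\sigma)\le c$, then for $1\le j\le m$ both $u(\sigma)$ and $u(z')$ satisfy

$$U_j^2/2\le\|Z_j\|^2\le2U_j^2,\qquad|\eta_j|\le C\mu\delta U_j^2, \tag{9}$$

and

$$S_j(z')\le CS_j(\sigma),\qquad\log U_j(z')\le\log U_j(\sigma)+CS_j(\sigma). \tag{10}$$

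**Proof.** After a shift and a scaling of (2) we may take $\sigma=0$ and $\delta=1$. Unprimed quantities refer to $u(0)$ and primed ones to $u(\mathrm i)$. Note that $\|A^{-1}\|\le1$ and $\|A^{-1}(A-\mathrm iI)\|\le\sqrt2$.

Fix $j$. Since $\beta_j\operatorname{Im}(u'_{j+1}\bar u'_j)=U_j'^2>0$, there is $\lambda\in\mathbb C$ such that

$$(u_j,u_{j+1})=2\operatorname{Re}\big[\lambda(u'_j,u'_{j+1})\big].$$

Substitution in the definition of $H_j$ gives $H_j=2\bar\lambda U_j'^2$. Also $|H_j|\le U_jU'_j$ and $Y_j=2\operatorname{Re}(\lambda Y'_j)$. Therefore

$$a_j\le a'_j,\qquad\|Z_j\|\le\sqrt2\,|H_j|\,\|Z'_j\|/U_j'^2. \tag{11}$$

This proves the first assertion.

Put $\mu_*=\mu S_m(0)$. We prove (9) by induction. For $j=1$ it follows from (3) and (4), because $Z_0=0$ and $\eta_0=0$. Let $j\ge2$, and assume the bounds on $\|Z_l\|$ and $\|Z_l'\|$ for $l<j$. Only these bounds are used below, so the constants do not grow with $j$.

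*(a) The complex solution.* By (11),

$$|H_l|\ge U_lU'_l/3,\qquad l<j. \tag{12}$$

Lemma 2.4 gives $S'_j\le81S_j$. Lemma 2.3 with $h=1$ then gives

$$\big|\,\|Z'_l\|^2/U_l'^2-1\big|\le C\mu_*,\qquad|\eta'_l|\le C\mu U_l'^2,\qquad l\le j. \tag{13}$$

Summing (4) also gives $|\eta_l|\le C\mu U_l^2$ for $l\le j$. It remains to estimate $\|Z_j\|$.

*(b) Growth in one step.* For $2\le l\le j$ let $\Gamma_l=U_l/U_{l-1}=(1-a_l^2)^{-1/2}$. Applying $A^{-1}$ to (5) gives

$$|u'_l|U_{l-1}/\sqrt2\le(2|u_l|+U_{l-1})U'_{l-1}\le\sqrt5\,U_lU'_{l-1}.$$

Together with (11), this yields

$$\Gamma_l\le\Gamma'_l\le4\Gamma_l. \tag{14}$$

The left inequality says that $|u_l|U'_{l-1}\le|u'_l|U_{l-1}$. Thus $|D_l|\le C\mu|u'_l|^2U_{l-1}^2$. By (12) and the right inequality,

$$|D_l/H_{l-1}|\le C\mu|u'_l|\,a'_lU_l. \tag{15}$$

*(c) The mixed pair.* For $2\le l<j$, relations (7), (12) and (15) bound the increment of $G_l/H_l$ by $C\nu a'_l+C\mu a_l'^2$. Since $G_1=O(\nu)$ and $S_j'\le81S_j$, we obtain $|G_l/H_l|\le C\mu_*$ for $l<j$.

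*(d) The real solution.* Let $2\le l\le j$, and note that $u'_l\ne0$. Identity (6) for the pair $u',\bar u'$, together with (13), gives $|\operatorname{Re}(Q'_l/u'_l)|\le C\mu_*$. For the pair $u,u'$ the same identity reads

$$Q_l=-u_l\frac{Q'_l}{u'_l}+u_l\frac{G_{l-1}}{H_{l-1}}-\frac{D_l}{u'_lH_{l-1}} .$$

Both $Q_l$ and $u_l$ are real. Taking real parts gives $|Q_l|\le C\mu_*|u_l|+C\mu a'_lU_l$. By (3) and $a_l\le a_l'$,

$$\big|\,\|Z_l\|^2-\|Z_{l-1}\|^2-u_l^2\big|\le C\mu_*u_l^2+C\mu a_l'^2U_l^2+C\nu|u_l|U_l .$$

Summation gives $\big|\,\|Z_j\|^2-U_j^2\big|\le C\mu_*U_j^2$. For small $c$ this closes the induction.

The first inequality in (10) was obtained in (a). If $a_l'^2\le1/2$, then $\log\Gamma'_l\le a_l'^2$. Otherwise (14) gives $\log\Gamma'_l\le\log\Gamma_l+4a_l'^2$. Summing over $l$ proves the second inequality. □

In the next two proofs we extend the recurrence to length $M=m+1$, with all $\beta_j$ positive. To do so, assume without loss of generality that $\nu>0$, replace a zero $\beta_m$ by a number in $(0,\nu]$, and perform L($m+1$) exactly. A zero $\beta_{m+1}$ is replaced in the same way, with any unit $v_{m+2}$. The result is a $2\nu$-recurrence. The hypotheses of both theorems do not involve $\beta_m$, and their conclusions are continuous in it. The case $\beta_m=0$ therefore follows by a limit.

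**Theorem 2.1.** Let $0<\theta\le1/2$, and suppose that a $\nu$-recurrence satisfies

$$\nu\sqrt m\,\big(\kappa S_m(0)+m\big)\le c\theta^2 .$$

Then all singular values of $\underline T_m$ lie in $[(1-\theta)\ell,\ 1+\theta]$.

**Proof.** Suppose that $T_M$ has an eigenvalue $\sigma$ with $|\sigma|\ge1+\theta$. Since $S_M(\sigma)\le M$, Lemma 2.5 applies with $\delta=\theta$. We have $u_{M+1}(\sigma)=0$, and $A-\sigma I$ is definite. Hence

$$|\eta_M|=|Z_M^T(A-\sigma I)Z_M|\ge\theta U_M^2/2,$$

which contradicts (9). Thus $\|\underline T_m\|\le\|T_M\|\le1+\theta$.

For the lower bound, put $s=(1-\theta)\ell$. Let $|\sigma|\le s$, $z=\sigma+\mathrm i\theta\ell$ and $z'=-\mathrm i\ell$, so that $|z-z'|\le2\ell$. The function $F_j(z)=\beta_ju_{j+1}(z)/u_j(z)$ has imaginary part $\operatorname{Im}z/a_j(z)^2$. Therefore

$$|H_j|=|u_ju'_j|\frac{|F_j(z)-F_j(z')|}{|z-z'|}\ge\frac{|u_ju'_j|}2\Big(\frac\theta{a_j^2}+\frac1{a_j'^2}\Big)\ge\sqrt\theta\,U_jU'_j .$$

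Use the first assertion of Lemma 2.5, then Lemma 2.4, then (10) at the shift $0$ with $\delta=\ell$. This gives

$$S_M(\sigma)\le S_M(z)\le9S_M(\mathrm i\ell)/\theta\le CS_m(0)/\theta .$$

Thus Lemma 2.5 applies at every $\sigma\in[-s,s]$ with $\delta=\theta\ell$, and

$$|\eta_M|\le C\nu\sqrt m\,\|Z_M\|^2,\qquad Z_M\ne0. \tag{16}$$

Let $w(\sigma)=(u_M(\sigma),u_{M+1}(\sigma))$. We claim that

$$-s\le\sigma<\sigma'\le s\ \text{ and }\ w(\sigma)\parallel w(\sigma')\quad\Longrightarrow\quad\sigma'-\sigma<s. \tag{17}$$

Rescale one solution so that the two vectors $w$ coincide. This preserves (16), and the solutions now have the same vector $Y=Y_M$. Write $R=R(\sigma)$ and $R'=R(\sigma')$. For each eigenvalue $\lambda$ of $A$, the ratio $(\lambda-\sigma)/(\lambda-\sigma')$ lies in $[\theta/2,2/\theta]$. Hence $0\prec R^2+R'^2\preceq(4/\theta)RR'$, and

$$(\sigma'-\sigma)Y^TRR'Y=\eta'_M-\eta_M\le(C\nu\sqrt m/\theta)\,Y^TRR'Y .$$

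The hypothesis gives $C\nu\sqrt m/\theta<s$, which proves (17).

The confluent Christoffel–Darboux identity shows that a continuous polar angle $\varphi(\sigma)$ of $w(\sigma)$, the classical Prüfer angle, is strictly increasing. Suppose $\varphi(s)-\varphi(-s)\ge\pi$. Let $\sigma_1$ be the largest point of $[-s,s]$ with $w(\sigma_1)\parallel w(-s)$, and define $\sigma_2$ by $\varphi(\sigma_2)=\varphi(s)-\pi$. Then $\sigma_2<\sigma_1$, whereas (17) gives $\sigma_1<0<\sigma_2$. Hence the total increase of $\varphi$ is less than $\pi$, and distinct points of $[-s,s]$ have nonparallel vectors $w$.

The matrix $\underline T_m$ has full column rank, because the $\beta_j$ are positive. Suppose it has a singular value $t\in(0,s]$, with right singular vector $x$, and let $\hat x=(x,0)\in\mathbb R^M$. The first $m$ entries of $(T_M^2-t^2I)\hat x$ vanish. Thus $(T_M\pm tI)\hat x$ is a multiple of $(u_j(\pm t))_{j=1}^M$. Neither multiple is zero, since an eigenvector of $T_M$ has a nonzero last entry.

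The inner product of these two vectors is $\|\underline T_mx\|^2-t^2\|x\|^2=0$. So $H_M=0$ for the pair $u(t),u(-t)$. This means $w(t)\parallel w(-t)$, a contradiction. □

To bound the error relative to $\|x^*\|$, we also need the size of the projected solution.

**Theorem 2.2.** Suppose that a $\nu$-recurrence has $T_m$ nonsingular. Put $y=T_m^{-1}e_1$, $\rho=|\beta_my_m|$ and $\Lambda=1+\log\big(\kappa\max\{1,U_{m-1}(0)\}\big)$. If $\nu\sqrt m(\kappa\Lambda+m)\le c$, then

$$\|y\|\le C\big(\|A^{-1}v_1\|+\kappa\rho\big).$$

**Proof.** By (8), $S_M(0)\le C\Lambda$. Thus Theorem 2.1 applies with $\theta=1/2$, and Lemma 2.5 applies with $\sigma=0$, $\delta=\ell$. Put $z=\mathrm i\ell$, $\phi=u(z)$, $K=U_M(z)^2$ and $\mu=\nu\sqrt M/\ell$.

Multiplying $T_my=e_1$ by $(u_j(0))_{j=1}^m$ gives $\rho|u_M(0)|=1$. The zeros of $u_M$ are real, so

$$\sqrt K\ge|\phi_M|\ge|u_M(0)|=1/\rho .$$

Let $g$ be the $z$-solution with $(g_M,g_{M+1})=\lambda(\bar\phi_M,\bar\phi_{M+1})$, where $\lambda=\mathrm i/(2\ell K)$. The Wronskian of two $z$-solutions does not depend on $j$. Its value at $j=M$ gives

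$$\beta_j(\phi_jg_{j+1}-\phi_{j+1}g_j)=1,\qquad\text{and hence}\qquad g_0=-1. \tag{18}$$

Put $E_j=\beta_j\operatorname{Im}(g_j\bar g_{j+1})/\ell$. Then

$$E_{j-1}=E_j+|g_j|^2,\qquad E_M=|\lambda|^2K\le\kappa^2\rho^2/4,\qquad E_0=\kappa\operatorname{Im}g_1 .$$

Since $|g_1|^2\le E_0$, we have $E_0\le\kappa^2$.

We now check the hypotheses of Lemma 2.3 for $g$ and the reversed recurrence, where $E$ plays the role of $K$. We have $Y_M(g)=\lambda\overline{Y_M(\phi)}$ and $R(z)-R(\bar z)=2\mathrm i\ell R(z)R(\bar z)$. Also $\|R(z)w\|=\|R(\bar z)w\|$ for every $w$. Therefore (9) gives

$$\|Z_M(g)\|^2\le2E_M,\qquad|\eta_M(g)|\le|\lambda|^2\big(|\eta_M(\phi)|+2\ell\|Z_M(\phi)\|^2\big)\le5\ell E_M .$$

If $m\ge3$, then (18) at $j=m-2$ and $\beta_{m-2}\le2$ give $1\le4U_{m-1}(z)^2E_{m-3}$. By (10),

$$\sum_{j=1}^M\frac{|g_j|^2}{E_{j-1}}\le4+\log\frac{E_0}{E_{m-3}}\le C\Lambda .$$

For $m\le2$ the sum is at most 3. Lemma 2.3 therefore yields $|\eta_0(g)|\le5\ell E_M+C\mu\ell E_0$.

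On the other hand, $Y_0(g)=-v_1$. Thus $\eta_0(g)=v_1^TR(z)v_1-g_1$, whose imaginary part is $\ell(\|R(z)v_1\|^2-E_0)$. It follows that

$$E_0\le2\|A^{-1}v_1\|^2+10E_M. \tag{19}$$

Finally, put $\tilde g=g-(g_M/\phi_M)\phi$. Then $\tilde g_0=-1$ and $\tilde g_{m+1}=0$, and (18) gives $|\beta_m\tilde g_m|=1/|\phi_M|\le\rho$. The vector $\tilde g=(\tilde g_j)_{j=1}^m$ satisfies $(T_m-zI)\tilde g=e_1$ and $\|\tilde g\|\le\sqrt{E_0}+\sqrt{E_M}$. By Theorem 2.1,

$$(\ell/2)\|y-\tilde g\|\le\|\underline T_m(y-\tilde g)\|\le\ell\|\tilde g\|+2\rho .$$

Together with (19), this proves the theorem. □

We can now state the main result, in unscaled form.

**Theorem 2.3.** There are absolute constants $c,C>0$ such that the following statements hold for every symmetric nonsingular $A$ and every $b\ne0$.

**(i)** In exact arithmetic with $\tau=0$, Algorithm NPCG returns $x^*$ after at most $n$ matrix-vector products.

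**(ii)** Let $0<\tau<1$, $0<\theta\le1$ and $N=\kappa\log(4\kappa/\tau)$. Suppose that the arithmetic has accuracy $\varepsilon\ge0$, with

$$\varepsilon N^{3/2}\le c\,\theta^2. \tag{20}$$

Then no division by zero occurs, and at every Step $k$ that is reached

$$|\zeta_k|\le4\kappa\,q^{\lfloor(k-1)/2\rfloor}\zeta_1,\qquad q=\frac{(1+\theta)\kappa-1}{(1+\theta)\kappa+1}. \tag{21}$$

The algorithm stops after at most $(1+\theta)N+3$ matrix-vector products.

**(iii)** Under the hypotheses of (ii), the returned point $x$ satisfies

$$\|x-x^*\|\le C\tau\|b\|/\lambda_m+C\varepsilon N^{3/2}\|x^*\|\le C\big(\kappa\tau+\varepsilon N^{3/2}\big)\|x^*\| .$$

**Proof.** *Part (i).* The $v_j$ are orthonormal, so $\beta_j=0$ for some $j\le n$. Substitution in Table 1 gives, by induction,

$$b-Ax_k=\zeta_kv_k,\qquad Ap_k=d_kv_k+\beta_kv_{k+1},\qquad p_k-v_k\in\mathcal K_{k-1}. \tag{22}$$

In any arithmetic with $\varepsilon<1$, the test ensures $\Delta_k\ne0$ in Step $k_B$. It also selects that step when $d_k=0\ne\beta_k$. Hence a division by zero requires $d_k=\beta_k=0$. By (22) this would give $Ap_k=0$ with $p_k\ne0$, which is impossible. The algorithm therefore stops with a zero residual.

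*Part (ii).* Write $k^+$ for $k+1$ after Step $k_A$ and for $k+2$ after Step $k_B$. Consider the run up to a reached Step $k$ with $k\le2N+4\le5N$. Lemma 2.1 applies.

Each $\alpha_j$ and $\beta_j$ enters at most one of the pivot formulas that are actually used. These are $d_1=\alpha_1$ and

$$\text{Step }j_A:\quad d_{j+1}=\alpha_{j+1}-\beta_j^2/d_j,$$
$$\text{Step }j_B:\quad\Delta_j=d_j\alpha_{j+1}-\beta_j^2,\qquad d_{j+2}=\alpha_{j+2}-\beta_{j+1}^2d_j/\Delta_j .$$

We can therefore change the $\alpha_j,\beta_j$ by relative amounts $O(\varepsilon)$ so that the computed pivots satisfy these formulas exactly. The conclusions of Lemma 2.1 persist. From now on $\xi_j,\omega_j$ denote the exact values of their formulas for the modified coefficients. The computed values differ from them by factors $1+O(\varepsilon)$.

Let $u_j=u_j(0)$. Induction over the reached indices gives

$$d_ju_j=\beta_{j-1}u_{j-1}+\alpha_ju_j,\qquad\xi_j=u_j/u_{j^+},\qquad\omega_j=u_{j+1}/u_{j+2},$$

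where the last two relations hold when Step $j^+$ is reached, and the last one concerns planar steps. Hence $t_j=\zeta_ju_j$ satisfies

$$t_{j^+}=t_j(1+O(\varepsilon)),\qquad t_j=1+O(j\varepsilon). \tag{23}$$

Next we bound the pivots. In a planar step the test gives $|\omega_j|\le1+C\varepsilon$, so $|d_{j+2}|\le|\alpha_{j+2}|+\beta_{j+1}+C\varepsilon$. In Step $j_A$ with $\beta_j>0$, it gives

$$|d_j\alpha_{j+1}-\beta_j^2|\le\beta_{j+1}|d_j|+C\varepsilon(|d_j|+\beta_j^2).$$

This implies first $\beta_j^2\le C|d_j|$, and then $|d_{j+1}|\le\beta_{j+1}+C\varepsilon$. In all cases Lemma 2.1 gives

$$d_k^2+\beta_k^2\le2+Ck\varepsilon\le9/4 .$$

The stopping test has failed so far, so $|u_j|\le C/\tau$ at each reached index $j\le k$. The bound on $\omega_j$ extends this to the skipped indices. Thus $U_k(0)\le C\sqrt k/\tau$, and

$$1+\log(\kappa U_k(0))\le CN/\kappa. \tag{24}$$

By (8), (20) and (24), Theorem 2.1 applies to $\underline T_k$ with $\theta/8$ in place of $\theta$. The vector $u=(u_j)_{j=1}^k$ satisfies $\underline T_ku=u_k(d_ke_k+\beta_ke_{k+1})$. Hence

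$$\tfrac78\,\ell\,U_k(0)\le|u_k|(d_k^2+\beta_k^2)^{1/2}\le\tfrac32|u_k|. \tag{25}$$

In particular $d_k$ and $\beta_k$ are not both zero, so no division by zero occurs.

The matrix $W=\underline T_k^T\underline T_k$ is pentadiagonal, with condition number at most $(1+\theta)^2\kappa^2$. Only the last two entries of $Wu$ can be nonzero. Therefore $u^TW^le_1=0$ for $1\le l\le h$, where $h=\lfloor(k-1)/2\rfloor$. The scaled Chebyshev polynomial $P$ of degree $h$ has $P(0)=1$ and $\|P(W)\|\le2q^h$. Thus

$$1=u^TP(W)e_1\le2q^hU_k(0).$$

With (23) and (25) this gives $|\zeta_k|\le3.8\,\kappa q^h\zeta_1$, which proves (21).

At a reached step $|\zeta_k|\ge(1-\varepsilon)\tau\zeta_1$. Since $q\le\exp(-2/((1+\theta)\kappa))$, we get

$$\tau<4\kappa\exp\Big(-\frac{k-2}{(1+\theta)\kappa}\Big),\qquad\text{that is,}\qquad k<(1+\theta)N+2 .$$

So $k^+\le2N+4$, and by induction the argument covers every reached step. At most $k+1$ products have been computed at Step $k$. This proves (ii).

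*Part (iii).* Let $x=x_{m+1}$ be the returned point. We first bound the directions. If Step $k^+$ is reached, the update of $p$ reads

$$u_{k^+}p_{k^+}=u_kp_k+\sum_{k<j\le k^+}u_jv_j+O(\varepsilon)\Big(\|u_kp_k\|+\sum_{k<j\le k^+}|u_j|\Big).$$

Since $k\varepsilon\le c$, this gives $\|u_kp_k\|\le C\sum_{j\le k}|u_j|\le C\sqrt k\,U_k(0)$. Summing the errors,

$$\Big\|u_kp_k-\sum_{j\le k}u_jv_j\Big\|\le C\varepsilon k^{3/2}U_k(0).$$

By (3),

$$\sum_{j\le k}u_jv_j=Z_{k-1}+u_kv_k+A^{-1}\sum_{j<k}u_jf_j .$$

By Lemma 2.5 and (20), this vector has norm at most $CU_k(0)$. Hence (25) gives

$$\|p_k\|\le C\kappa,\qquad\text{and}\qquad|\xi_k|\|p_k\|\le C\kappa\ \text{ if Step $k^+$ is reached}. \tag{26}$$

The determinant of $T_m$ is the product of the pivots used, so it is nonzero. Let $y=T_m^{-1}e_1$ and $y_{m+1}=0$. Multiplying the first $k$ equations of $T_my=e_1$ by $u_1,\dots,u_k$ and adding them gives

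$$d_ky_k+\beta_ky_{k+1}=1/u_k .$$

In a planar step we also have $\beta_ky_k+\alpha_{k+1}y_{k+1}+\beta_{k+1}y_{k+2}=0$. Solving these equations identifies the coefficients in the update of $x$, up to factors $1+O(\varepsilon)$:

- the coefficient of $p_k$ is $t_k(y_k-\xi_ky_{k^+})$;
- in a planar step, the coefficient of $v_{k+1}$ is $t_k(y_{k+1}-\omega_ky_{k+2})$.

At the last step the same equations give $\beta_my_m=-\xi_k/u_k$. By the stopping test, $\rho=|\beta_my_m|\le C\tau$.

Put $X_k=x_k+t_ky_kp_k$ at the reached indices, and $X_{m+1}=x$. Combining the updates of $x$ and $p$ with (23) and (26) gives

$$X_{k^+}=X_k+t_k\sum_{k<j\le k^+}y_jv_j+O(\varepsilon)\Big(\|X_k\|+\kappa\sum_{k\le j\le k^+}|y_j|\Big).$$

Also $X_1=y_1v_1+O(\varepsilon)|y_1|$. Since $\varepsilon(m+\kappa)\le c$, we get $\|X_k\|\le C\sum_j|y_j|\le C\sqrt m\|y\|$. Summing the errors and using (23), the vector $\tilde x=\sum_jy_jv_j$ satisfies

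$$\|x-\tilde x\|\le C\varepsilon(m+\kappa)\sqrt m\,\|y\| .$$

By (2), $A\tilde x=v_1+\beta_my_mv_{m+1}+\sum_jy_jf_j$, and $v_1=b+O(\varepsilon)$. Hence

$$\|\tilde x-x^*\|\le C\kappa\big(\varepsilon+\tau+\varepsilon\sqrt m\,\|y\|\big).$$

The last reached index is at least $m-1$. Thus (20) and (24) allow us to apply Theorem 2.2, which gives $\|y\|\le C(\|x^*\|+\kappa\varepsilon+\kappa\tau)$. Since $m+\kappa\le CN$ and $\|x^*\|\ge1$, part (iii) follows. □

In exact arithmetic, (22) shows that $p_k$ spans the $A$-orthogonal complement of $\mathcal K_{k-1}$ in $\mathcal K_k$. Likewise $p_k$ and $v_{k+1}$ span its complement in $\mathcal K_{k+1}$. These are the line and the plane on which FLR finds a stationary point (Ref. 4, Theorem 2.1). Hence FLR, started at zero with thresholds that select the same steps, generates the same points and obeys (21).

### 2.2. Sharpness of the Exponent

We now show that the exponent $3/2$ cannot be lowered in Theorem 2.3. In both examples only the products with $A$ are inexact.

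Let $J$ be the tridiagonal matrix of order $n$ with zero diagonal and off-diagonal entries $1/2$, and let $b=e_1$. The eigenvalues of $J$ are $\cos(l\pi/(n+1))$, $1\le l\le n$, with unit eigenvectors

$$\sqrt{2/(n+1)}\,\big(\sin(jl\pi/(n+1))\big)_{j=1}^n .$$

Put $L=\|J\|$. Applied exactly to $J$, the algorithm generates $v_j=e_j$ and $\alpha_j=0$, with $\beta_j=1/2$ for $j<n$ and $\beta_n=0$. For $\tau<1$ it reaches each odd $k\le n$ through planar steps, with $d_k=0$ and $|\zeta_k|=1$.

Suppose that $\|A\|=L$ and $\|(A-J)e_j\|\le\varepsilon L$ for all $j$. Then this same run is an admissible run for $A$ in an arithmetic of accuracy $\varepsilon$.

#### 2.2.1. Loss of convergence

**Proposition 2.1.** Let $\kappa\ge8$, and let $n\ge\kappa$ be odd. There are an indefinite system of order $n$ with condition number $\kappa$, and a run of accuracy $\varepsilon=2\kappa^{-3/2}$, with the following properties. For every $\tau<1$ the stopping test is never met, all iterates satisfy $\|b-Ax_k\|\ge\|b\|/\sqrt2$, and Step $n_A$ divides by zero.

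**Proof.** Obtain $A$ from $J$ by moving each eigenvalue in $(-L/\kappa,L/\kappa)$ to a nearest endpoint of that interval. Zero is one of these eigenvalues, so $A$ has condition number $\kappa$.

The eigenvalues of $J$ are $\sin(l\pi/(n+1))$ with $|l|\le(n-1)/2$, and have moduli at least $2|l|/(n+1)$. Thus at most $1+(n+1)/\kappa\le2(n+1)/\kappa$ of them are moved. Their spectral projector $\Pi$ satisfies $\|\Pi e_j\|^2\le4/\kappa$. Hence

$$\|(A-J)e_j\|\le2\kappa^{-3/2}L,$$

and the run for $J$ is admissible. It has $|\zeta_k|=1$ and $d_n=\beta_n=0$. Finally, $(I-\Pi)(b-Ax_k)=\pm(I-\Pi)e_k$, and this vector has squared norm at least $1-4/\kappa\ge1/2$. □

#### 2.2.2. Attainable accuracy

**Proposition 2.2.** Let $n\ge4$ be even, let $\kappa=\cos\frac{\pi}{n+1}\big/\sin\frac{\pi}{2n+2}$, and let $0<\varepsilon\le\kappa^{-3/2}$. There are an indefinite system with condition number $\kappa$, and a run of accuracy $\varepsilon$, which for every $0\le\tau<1$ returns a point $x$ with

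$$\|x-x^*\|\ge\tfrac17\,\varepsilon\kappa^{3/2}\|x^*\| .$$

**Proof.** Let $s=\sin(\pi/(2n+2))$ be the least positive eigenvalue of $J$, with unit eigenvector $\psi$. Put $t=\varepsilon\kappa^{3/2}/2$ and $A=J+ts\,\psi\psi^T$. The eigenvalue $-s$ is unchanged and $2s\le L$, so $A$ has condition number $\kappa$. Since $\kappa\le n+1$,

$$\|(A-J)e_j\|\le ts\sqrt{2/(n+1)}\le\varepsilon L .$$

The run for $J$ returns $x=J^{-1}e_1=(0,2,0,-2,\dots)^T$, and $\|x^*\|\le\|x\|=\sqrt{2n}$. We have $|\psi_1|\ge n^{-1/2}$, $t\le1/2$ and $1/s\ge2n/\pi$. Therefore

$$\|x-x^*\|=\frac{t|\psi_1|}{(1+t)s}\ge\frac{4t\sqrt n}{3\pi}\ge\tfrac17\,\varepsilon\kappa^{3/2}\sqrt{2n}.\qquad\square$$

## 3. Conclusions and Perspectives

The normalized planar method keeps finite termination in exact arithmetic and needs no pivot threshold. Under (20) it also converges in inexact arithmetic, at nearly the Chebyshev rate and with a bound on the true error. The dimension enters these bounds only through $\varepsilon$. The key fact, Theorem 2.1, uses only the recurrence (2), so it also applies to the tridiagonal matrices of other Lanczos-based solvers.

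Three questions remain open.

1. The upper and lower bounds differ by a factor of order $\log^{3/2}(4\kappa/\tau)$, and we have not evaluated the absolute constants.
2. The examples of Section 2.2 use chosen product errors. They do not show that a particular floating-point format produces such errors.
3. We have not determined the corresponding exponent for the original coupled recurrences of FLR.
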